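# Error-Correcting Diffusion Sampling via Chebyshev Interpolation and Rational Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-order diffusion samplers interpolate the score across noise levels in order to save steps. We ask whether the same redundancy can correct errors. We allow the score estimate to be arbitrary outside an unknown set, on which its $L^2$ error is at most $\varepsilon$. For each input, this set need only contain a fraction $1/2+\eta$ of every window of width $w$ in log-variance. For every target on $\mathbb R^d$ with a finite second moment, we sample with total variation error $O(\varepsilon/\sqrt\eta)$ when $w$ is below $d^{-1/2}$ by a logarithmic factor, and this error is optimal. For fixed $\eta$ and polynomially small $\varepsilon$, we show that the largest tolerable window has order
$$\sqrt{\log(1/\varepsilon)/d}.$$
At a small multiple of this width, a rational decoder achieves error $O(\varepsilon^{1-\theta})$ for any prescribed $\theta>0$. At a large multiple, one corrupted interval forces error at least $1-\varepsilon$, even with unlimited score evaluations. When whole levels are corrupted, the threshold is governed by the intrinsic dimension in place of $d$. Decoding costs polylogarithmically many evaluations per score.

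**Keywords:** diffusion models, corrupted scores, Chebyshev–Lobatto interpolation, Berlekamp–Welch decoding

## 1 Introduction

### 1.1 Diffusion models

A diffusion model generates data by reversing a Gaussian noising process [1, 2]. The reversal uses the score of the noisy data at each noise level, and a trained network supplies an estimate of that score. Convergence theory bounds the sampling error by the mean squared error of the estimate, summed or maximized over the levels [3, 4, 5, 6]. These bounds give no information if the network fails badly on some of the levels.

### 1.2 Higher-order interpolation and the robustness gap

Wei and Huang [7] interpolate the score along a probability flow trajectory at Chebyshev–Lobatto nodes, and refine the interpolant by Gauss–Seidel sweeps. Their analysis shows that a polynomial of logarithmic degree is very accurate on steps of length about $1/d$. Their accuracy condition [7, Assumption 2] averages the squared error over all nodes.

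The values of a low-degree polynomial at many nodes form a Reed–Solomon codeword, so they should not all have to be correct. This suggests the question we study.

> *On how many noise levels can the score estimate be arbitrarily wrong, and on how long a stretch of them, if the sampler is not told which levels these are?*

To our knowledge this question has not been considered. Clipping does not answer it, because a clipped estimate can still have error of order $\sqrt d$ on each bad level. Table 1 compares the available guarantees.

**Table 1.** Tolerance to arbitrary score errors for general targets.

| paper | accuracy required | arbitrary errors allowed on |
|---|---|---|
| [7] | score and Jacobian, averaged over all nodes | none |
| [3, 4, 5, 6] | score, summed or maximized over all levels | none |
| [8] | a quantile of the error at each of $T$ levels | probability $\ll 1/T$ per level |
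| this work | score, on an unknown local majority of levels | any fraction below $1/2$ of each window |

### 1.3 Main contributions

We determine both thresholds. The tolerable fraction is $1/2$, and the tolerable window has order $\sqrt{\log(1/\varepsilon)/d}$. The positive results come from decoders that turn a corrupted estimate into one that is accurate in $L^2$ at every level.

Our approach has three ingredients.

1. On short windows, we repeatedly interpolate medians of residuals at Chebyshev–Lobatto nodes. This amplifies the error by only $O(\eta^{-1/2})$.
2. On the longest windows, we write the score as a quotient of two functions that are each close to a polynomial. A convex form of Berlekamp–Welch decoding recovers the quotient, even when the denominator has nearby complex zeros.
3. For data of low intrinsic dimension, we move the query point along a curve built from an already decoded, noisier level. The posterior changes along this curve at a rate set by the intrinsic dimension.

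### 1.4 Other related work

Two papers are closest to ours. Wang and Zhang [6, Section 5.1] show that, at a fixed typical input, the score is analytic in the log noise level on a scale $(\sqrt{dL}+L)^{-1}$, where $L$ is a logarithmic accuracy parameter. They reconstruct it by least squares from random levels, assuming an $L^2$ bound over all levels. Our first decoder rests on the same analyticity. Our second works on windows longer by a factor of order $L$, which is what matching the lower bound requires.

Xun and Price [9] use random codebooks to prove query lower bounds, and they identify a critical window of the width above. Our converse adapts their construction to samplers with unlimited queries, using the classical channel coding and soft covering arguments of Shannon and Wyner. Other aspects of sampling with inexact scores are studied in [10, 11].

Refining a polynomial fit by medians of residuals is due to Kane, Karmalkar and Price [12]. Error-locator decoding is due to Welch and Berlekamp [13]; noisy and rational versions appear in [14] and [15]. The vector median we use goes back to Nemirovski and Yudin; see [16]. Splitting one Gaussian observation into two is standard in stochastic localization; see [5, Section 3].

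### 1.5 Notations

We write $\|\cdot\|$ for the Euclidean norm and $\Pi_R$ for projection onto the centered ball of radius $R$. The Lebesgue measure of a set $G$ is $|G|$. The constants $c,C$, and those hidden in $\lesssim$ and $O(\cdot)$, are absolute unless a subscript shows otherwise. The notation $\widetilde O$ hides logarithmic factors.

### 1.6 Organization

Section 2 fixes the model and Section 3 describes the decoders. Section 4 states the results, which are proved in Section 5. Section 6 discusses limitations. The appendices contain auxiliary lemmas and the deferred proofs.

## 2 Preliminaries

**Forward process.** Let $X\sim p_{\rm data}$ and $Z\sim\mathcal N(0,I_d)$ be independent. We index noise levels by log-variance:
$$Y_t=X+e^{t/2}Z,\qquad q_t=\operatorname{Law}(Y_t),\qquad s_t^\star=\nabla\log q_t .$$
The forward process of [7] has the marginals of $\sqrt{1-\tau}\,Y_t$, where $e^t=\tau/(1-\tau)$. We rescale space so that early stopping occurs at $t=0$. The goal is thus to sample from $q_0$.

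Write $\mu_t(x)=\mathbb E[X\mid Y_t=x]$. Tweedie's formula gives the normalized score
$$g_t^\star(x):=-e^{t/2}s_t^\star(x)=\mathbb E[Z\mid Y_t=x]=e^{-t/2}\big(x-\mu_t(x)\big).$$
The sampler may evaluate a jointly Borel estimate $s_t(x)$ at any $t\ge0$ and any $x$. We put $g_t=-e^{t/2}s_t$.

**Reverse process.** Given a step size $h$ and estimates $\tilde g_t$, the DDPM sampler draws $\hat Y_T\sim\mathcal N(0,e^{Th}I_d)$. For $j=T,\dots,1$ it sets
$$\hat Y_{j-1}=\hat Y_j-(1-e^{-h})e^{jh/2}\,\tilde g_{jh}(\hat Y_j)+\sqrt{(1-e^{-h})e^{(j-1)h}}\;\xi_j,\tag{1}$$
where the $\xi_j$ are independent standard Gaussians. We write $\hat q$ for the law of $\hat Y_0$.

Our estimates $\tilde g_t$ will be randomized. Their error
$$\tilde\varepsilon_t^2:=\mathbb E\|\tilde g_t(Y_t)-g_t^\star(Y_t)\|^2$$
includes an average over this randomness.

## 3 Median Refinement and Rational Decoding

Fix $0<\eta\le1/4$ and $w>0$. Call a Borel set $G\subset[0,\infty)$ *thick* if
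$$|G\cap I|\ge(1/2+\eta)w\qquad\text{for every interval }I\subset[0,\infty)\text{ of length }w.$$
A thick set remains thick when $w$ is replaced by an integer multiple of $w$.

The first two algorithms receive a function $y:[0,\infty)\to\mathbb R^d$ that is reliable only on an unknown thick set. They return an estimate $\operatorname{Dec}(y)$ of the correct value at $0$. Their parameters are an accuracy exponent $L\ge1$, a bandwidth $\Omega\ge L$ and a radius $R$. Both begin by replacing $y$ with $\Pi_Ry$.

For vectors $y_1,\dots,y_m$, consider the smallest closed ball centered at $y_i$ that contains more than $m/2$ of them. We write $\operatorname{med}_i y_i$ for the first $y_i$ for which this radius is minimal.

**Algorithm 1 (median refinement).** Put $K=\lceil6L\rceil$, $m=\lceil2K/\eta^2\rceil$ and $r=1/(64\Omega)$. Let
$$u_j=\frac r2\Big(1-\cos\frac{j\pi}{K-1}\Big),\qquad 0\le j<K,$$
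be the Chebyshev–Lobatto nodes of $[0,r]$, with Lagrange basis $\psi_j$.

1. For each $j$, draw $u_{j,1},\dots,u_{j,m}$ independently and uniformly from $[u_j,u_j+w]$.
2. Starting from $F_0=0$, compute for $n=0,\dots,K-1$
$$F_{n+1}=F_n+\sum_{j}\psi_j\,\operatorname{med}_i\big(y(u_{j,i})-F_n(u_{j,i})\big).$$
3. Return $\Pi_RF_K(0)$.

**Algorithm 2 (rational decoding).** Given $\theta\in(0,1)$, put
$$\nu=\frac{\theta\eta}{60\log(4e/\eta)},\quad n=\lceil\nu L\rceil,\quad m=\lceil 6n/\eta\rceil,\quad b=\lfloor(\tfrac12-\tfrac\eta4)m\rfloor,\quad B=(4e/\eta)^m .$$

1. For $1\le i\le m$, independently draw $u_i$ uniformly from $[(i-1+\eta/2)w/m,\ iw/m]$.
2. Over an $\mathbb R^d$-valued polynomial $N$ and a real polynomial $E$, both of degree at most $b+n$, solve the convex program
$$\min\ \max_i\|N(u_i)-E(u_i)y(u_i)\|\quad\text{subject to}\quad E(0)=1,\quad\max_i|E(u_i)|\le2B^2 .\tag{2}$$
Record $N(0)$ for the minimizer whose coefficients have least Euclidean norm.
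3. Run steps 1–2 independently $J=\lceil11/(\eta\nu)\rceil$ times. Return $\Pi_R$ of the median of the recorded values.

To decode the score at $(t,x)$ with either algorithm, we query the same input at slightly noisier levels:
$$\tilde g_t(x)=\operatorname{Dec}\big(u\mapsto e^{u/2}g_{t+u}(x)\big),\qquad R=R_0:=\sqrt{75(d+L)},\qquad\Omega=75\sqrt{(d+L)L}.\tag{3}$$

The third algorithm is for data of intrinsic dimension $k$, defined in Assumption 3 below. It computes an estimate $a_t(x)$ of $\mu_t(x)$ recursively.

**Algorithm 3 (decoding along a moving query).** If $t\ge6L$, set $a_t(x)=0$. Otherwise put $\sigma=e^{t/2}$ and $\lambda_u=e^{-u}-1/4$, and proceed as follows.

1. Draw $\xi\sim\mathcal N(0,I_d)$, set $x'=x+\sqrt3\,\sigma\xi$, and compute $a'=a_{t+\log4}(x')$.
2. For $0\le u\le1$, define
$$x(u)=e^u\Big(\frac{x'}4+\lambda_ua'+\sqrt{\frac{\lambda_u}{\lambda_0}}\Big(x-\frac{x'}4-\lambda_0a'\Big)\Big),\qquad y(u)=\frac{x(u)-a'}{\sigma}-e^{u/2}g_{t+u}(x(u)).$$
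3. Set $a_t(x)=a'+\sigma\operatorname{Dec}(y)$. Here Dec is Algorithm 2 with $\theta/2$ in place of $\theta$, with $R=C_0\sqrt{k+L}$ and $\Omega=21R\sqrt L$, and $C_0$ is a large absolute constant.

The decoded score is $\tilde g_t(x)=\Pi_{R_0}\big(e^{-t/2}(x-a_t(x))\big)$.

## 4 Main Results

### 4.1 Assumptions

**Assumption 1 (target distribution).** $\mathbb E\|X\|^2\le M^2$ for some $M\ge1$.

**Assumption 2 (accuracy on a local majority).** There is a Borel set $G\subset[0,\infty)\times\mathbb R^d$ whose section $\{t:(t,x)\in G\}$ is thick for every $x$, and
$$\int_0^\infty\varepsilon_t^2\,dt\le\varepsilon^2,\qquad\text{where}\quad\varepsilon_t^2:=\mathbb E\big[\|g_t(Y_t)-g_t^\star(Y_t)\|^2\,\mathbf 1\{(t,Y_t)\in G\}\big].$$

**Remark 1.** The sampler knows the numerical parameters but not $G$. If $G$ is the whole space, Assumption 2 is the usual integrated $L^2$ condition. Nothing is assumed outside $G$. Since the sections may vary with $x$, every level may be wrong on nearly half of its inputs.

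**Assumption 3 (intrinsic dimension and whole levels).** For some $1\le k\le d$, the support of $p_{\rm data}$ is covered by at most $e^k$ balls of radius $\sqrt k$. Moreover, the sections of $G$ do not depend on $x$.

Up to a constant factor, this is the notion of intrinsic dimension used in [4, 5].

### 4.2 Convergence guarantees

From now on, $0<\varepsilon\le1/2$ and $L=\log(3dM/\varepsilon)$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and let $\theta\in(0,1)$. In each case below, sampler (1) attains the stated bound with $T=\widetilde O(d/\varepsilon^2)$ decoder calls. In (b) and (c), the constant in $T$ may depend on $\eta$ and $\theta$.*

*(a) If $w\le c\,(d+L)^{-1/2}L^{-7/2}$, then Algorithm 1 uses $O(L^2/\eta^2)$ score evaluations per call, and*
$$\operatorname{TV}(q_0,\hat q)\le C\varepsilon/\sqrt\eta .$$

*(b) If $\varepsilon\le1/(dM)$ and $w\le c_{\eta,\theta}\sqrt{L/(d+L)}$, then Algorithm 2 uses $O_{\eta,\theta}(L)$ evaluations per call, and*
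$$\operatorname{TV}(q_0,\hat q)\le C_{\eta,\theta}\,\varepsilon^{1-\theta}.$$

*(c) If Assumption 3 holds, $\varepsilon\le1/(dM)$ and $w\le c_{\eta,\theta}\sqrt{L/(k+L)}$, then Algorithm 3 uses $O_{\eta,\theta}(L^2)$ evaluations per call, and*
$$\operatorname{TV}(q_0,\hat q)\le C_{\eta,\theta}\,d^{3/4}\varepsilon^{1-\theta}.$$

In the converse, a sampler is any rule that assigns an output law $\hat q$ to the entire function $s$.

**Theorem 2.** *For every sampler, the following statements hold.*

*(a) For every $w>0$, some instance satisfying Assumptions 1–3 has*
$$\operatorname{TV}(q_0,\hat q)\ge\tfrac16\min\{1,\ \varepsilon/\sqrt{2\eta}\}.$$

*(b) Let $k\le d$ be a positive integer with $M^2\ge17k$. Put $\alpha=C_1\sqrt{\log(k/\varepsilon)/k}$, where $C_1$ is a large absolute constant. If $\alpha\le1$ and $w\ge8\alpha$, some instance satisfying Assumptions 1–3 has*
$$\operatorname{TV}(q_0,\hat q)\ge1-\varepsilon.$$
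*Its corrupted levels form a single interval of length $2\alpha$.*

**Remark 2.** The two theorems match in the following respects.

1. **Fraction.** In the range of Theorem 1(a), the minimax error has order $\min\{1,\varepsilon/\sqrt\eta\}$. The construction for Theorem 2(a) also shows that at $\eta=0$, constant error is unavoidable even if $\varepsilon=0$.
2. **Window.** Fix $\eta$, and let $M^2\ge17d$ and $e^{-cd}\le\varepsilon\le1/(dM)$. Then $L$ and $\log(d/\varepsilon)$ both have order $\log(1/\varepsilon)$. The critical width is therefore $\sqrt{\log(1/\varepsilon)/d}$, up to constant factors.
3. **Intrinsic dimension.** Under Assumption 3, with $M^2\ge17k$ and $e^{-ck}\le\varepsilon\le1/(dM)$, the critical width has order $\sqrt{\log(1/\varepsilon)/k}$.

**Remark 3.** The decoders can feed faster samplers than (1). For data in a fixed cube, large $d$, $\delta\le0.1$ and $\sqrt d\le n_q\le d$, the sampler of [6, Theorem 2.2] uses $\widetilde O(n_q)$ evaluations and has KL error at most $\delta^2/4+C(d/n_q)\mathcal E^2$. Here $\mathcal E^2$ is the weighted squared score error on its geometric grid. For inverse-polynomial $\varepsilon$ and $\delta$, estimate (9) below gives $\mathbb E\,\mathcal E^2\lesssim\varepsilon^2/\eta$ in case (a). Thus, for fixed $\eta$, corruption leaves the optimal tradeoff of [6] between evaluations and accuracy unchanged up to logarithms.

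## 5 Proof of the main results

### 5.1 Main steps for proving Theorem 1

After replacing $w$ by an integer multiple, we may assume that $w$ is at least half of the relevant upper bound in Theorem 1. The decoders are run with this value.

**Step 1: decoding a quotient.** Let $P$ and $Q$ be holomorphic on the disc $|z|<L/\Omega$, with values in $\mathbb C^d$ and $\mathbb C$. Call the pair *admissible* if
$$Q(0)\ge\tfrac12,\qquad|Q(z)|\le e^{\Omega|z|},\qquad\|P(z)\|\le Re^{\Omega|z|},$$
and if, for real $0\le u<L/\Omega$, we have $Q(u)>0$ and $f(u):=P(u)/Q(u)$ is a real vector of norm at most $R$.

Say that a decoder has *amplification* $A\ge1$ if
$$\mathbb E\|\operatorname{Dec}(y)-f(0)\|^2\le A\Big(\int_G\kappa(u)\,Q(u)\,\|y(u)-f(u)\|^2du+R^2e^{-4L}\Big)\tag{4}$$
for every admissible pair, every Borel $y$ and every thick $G$. Here $\kappa$ must be a mixture of uniform densities on intervals of length $w$ in $[0,L/\Omega)$, depending only on the parameters.

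**Lemma 1.** *If $w\le c/(\Omega L^3)$, Algorithm 1 has amplification $C/\eta$.*

**Lemma 2.** *If $w\le e^{-3/\nu}L/\Omega$, Algorithm 2 has amplification $C_{\eta,\theta}\,e^{\theta L}$.*

The next lemma applies these guarantees to posterior means.

**Lemma 3.** *Let $\mathbb P_u$, for $0\le u<L/\Omega$, be laws of a pair $(V,W)$ with $V\in\mathbb R^d$, having positive densities $\ell_u$ with respect to $\mathbb P_0$. Suppose that on an event $\mathcal A$ we have $\|V\|\le R$, and that on $\mathcal A$ the function $\ell$ extends holomorphically to $|z|<L/\Omega$ with $|\ell_z|\le e^{\Omega|z|}$. Suppose also that, for all $u$,*
$$\mathbb E_u\big[(R^2+\|V\|^2)\mathbf 1_{\mathcal A^c}\big]\lesssim R^2e^{-4L}.\tag{5}$$
*Let functions $y_W$ and thick sets $G_W$ depend measurably on $W$. Then a decoder with amplification $A$ satisfies*
$$\mathbb E_0\big\|\operatorname{Dec}(y_W)-\mathbb E_0[V|W]\big\|^2\lesssim A\Big(\int\kappa(u)\,\mathbb E_u\big[\|y_W(u)-\mathbb E_u[V|W]\|^2\,\mathbf 1\{u\in G_W\}\big]du+R^2e^{-4L}\Big).$$

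Lemmas 1–3 are proved in Appendix B.

**Step 2: decoding at a fixed input.** Fix $t\ge0$ and use the parameters in (3). Put $S=\sqrt{(d+L)L}$, so that $\Omega=75S$. Under $\mathbb P_u$, let
$$V=e^{u/2}Z,\qquad W=X+e^{t/2}V .$$
Then $W\sim q_{t+u}$ and $\mathbb E_u[V|W]=e^{u/2}g^\star_{t+u}(W)$. The likelihood ratio is given by
$$\log\ell_z=\tfrac12(1-e^{-z})(\|V\|^2-d)-\tfrac d2(z-1+e^{-z}).$$

Let $\mathcal A=\{|\|V\|^2-d|\le74S\}$, on which $\|V\|\le R_0$. For $|z|<L/\Omega$ we have $|z|\le1$ and $d|z|\le S$. Hence, on $\mathcal A$,
$$|\log\ell_z|\le74S|z|+\tfrac12d|z|^2\le\Omega|z| .$$

Under $\mathbb P_u$ we have $|\|V\|^2-d|\le3|\|Z\|^2-d|+2S$. Apply the Laurent–Massart inequality
$$\mathbb P\big(|\|Z\|^2-d|>2\sqrt{dv}+2v\big)\le2e^{-v}$$
with $v=9L$. It gives $\mathbb P_u(\mathcal A^c)\le2e^{-9L}$, and (5) follows by Cauchy–Schwarz.

Now use Lemma 3 with $G_W=\{u\ge0:(t+u,W)\in G\}$. Since $d+L\le e^L$, we obtain
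$$\tilde\varepsilon_t^2\lesssim A\Big(\int\kappa(u)\,\varepsilon_{t+u}^2\,du+e^{-3L}\Big)\qquad\text{for every }t\ge0.\tag{6}$$
By Lemmas 1 and 2, this holds with $A=C/\eta$ in case (a) and with $A=C_{\eta,\theta}e^{\theta L}$ in case (b).

**Step 3: decoding along the moving query.** Consider case (c), where $A=C_{\eta,\theta}e^{\theta L/2}$. Define the failure probability
$$\pi_t=\mathbb P\big(\|a_t(Y_t)-\mu_t(Y_t)\|>e^{t/2}\big).$$
For $t\ge6L$ we have $e^{-t}\mathbb E\|a_t(Y_t)-\mu_t(Y_t)\|^2\le M^2e^{-t}\le e^{-4L}$. In particular $\pi_t\le e^{-4L}$.

Now let $t<6L$ and $t'=t+\log4$, and run Algorithm 3 at $x=X+\sigma Z$. Then $(X,x')$ has the law of $(X,Y_{t'})$. The event
$$\mathcal H=\{\|a'-\mu_{t'}(x')\|\le2\sigma\}$$
therefore has probability $1-\pi_{t'}$. For the analysis, replace $a'$ by $a''$, which equals $a'$ on $\mathcal H$ and $\mu_{t'}(x')$ elsewhere. This does not change the output on $\mathcal H$. Note that $a''$ depends only on $x'$ and on independent randomness.

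Put
$$V=\frac{X-a''}{\sigma},\qquad\zeta=\frac{x-x'/4-\lambda_0a''}{\sigma\sqrt{\lambda_0}},\qquad W=(x',a'',\zeta).$$
Then $\zeta=\sqrt{\lambda_0}\,V+Z_1$, where $Z_1=(\sqrt3Z-\xi)/2$. This standard Gaussian is uncorrelated with $x'-X=\sigma(Z+\sqrt3\xi)$, so it is independent of $(X,x',a'')$.

Define $\mathbb P_u$ by keeping the law of $(X,x',a'')$ and setting $\zeta=\sqrt{\lambda_u}\,V+Z_1$. The query point is a function of $W$, and under $\mathbb P_u$ it equals
$$x(u)=e^u\Big(\frac{x'}4+\lambda_ua''+\sigma\sqrt{\lambda_u}\,\zeta\Big)=X+e^u\Big(\frac{x'-X}4+\sigma\sqrt{\lambda_u}\,Z_1\Big).$$
The noise has variance $e^{2u}\sigma^2(1/4+\lambda_u)=e^{t+u}$, so $x(u)\sim q_{t+u}$. As a function of $X$, the product of the Gaussian likelihoods of $x'$ and $\zeta$ is proportional to $\exp(-\|x(u)-X\|^2/(2e^{t+u}))$. Thus $\mathbb E_u[X|W]=\mu_{t+u}(x(u))$, and
$$y(u)-\mathbb E_u[V|W]=-e^{u/2}\,(g_{t+u}-g^\star_{t+u})(x(u)).\tag{7}$$

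We next check the hypotheses of Lemma 3. Put $\delta_z=\sqrt{\lambda_z}-\sqrt{\lambda_0}$ and $\Gamma=\langle\zeta-\sqrt{\lambda_0}V,V\rangle$. Then
$$\log\ell_z=\delta_z\Gamma-\tfrac12\delta_z^2\|V\|^2 .$$
On the disc $|z|<L/\Omega\le1/21$, the function $\delta_z$ is holomorphic and $|\delta_z|\le2|z|$. On the event
$$\mathcal A=\{\|V\|\le R,\ |\Gamma|\le10R\sqrt L\}$$
we therefore have $|\log\ell_z|\le20R\sqrt L|z|+2R^2|z|^2\le\Omega|z|$.

Take $p=4L+2$. By Lemma 6, $(\mathbb E\|V\|^p)^{1/p}\le R/e$ if $C_0$ is large enough. Consequently
$$\mathbb E\big[(R^2+\|V\|^2)\mathbf 1\{\|V\|>R\}\big]\le2R^2e^{-p}.$$
Under $\mathbb P_u$ we have $\Gamma=\delta_u\|V\|^2+\langle Z_1,V\rangle$. If $\|V\|\le R$, the first term has magnitude at most $R\sqrt L$. The second has magnitude above $9R\sqrt L$ with conditional probability at most $2e^{-40L}$. This proves (5).

Apply Lemma 3 using (7), the bound $\kappa\le1/w$, and the fact that the good levels do not depend on the input. It gives
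$$e^{-t}\,\mathbb E\big[\|a_t(x)-\mu_t(x)\|^2\mathbf 1_{\mathcal H}\big]\le\omega:=CA\big(\varepsilon^2/w+R^2e^{-4L}\big)\lesssim_{\eta,\theta}A\sqrt k\,\varepsilon^2 .$$
Markov's inequality yields $\pi_t\le\pi_{t'}+\omega$. The recursion has depth $O(L)$, so $\pi_t\lesssim L\omega$ for every $t$.

Finally, Jensen's inequality and Gaussian concentration give
$$\mathbb E\|g_t^\star(Y_t)-\Pi_{R_0}g_t^\star(Y_t)\|^2\le\mathbb E(\|Z\|-R_0)_+^2\lesssim e^{-4L}.$$
Splitting according to $\mathcal H$, we conclude that
$$\tilde\varepsilon_t^2\lesssim\omega+R_0^2L\omega\lesssim_{\eta,\theta}d^{3/2}L^2e^{\theta L/2}\varepsilon^2\qquad\text{for every }t\ge0.\tag{8}$$

**Step 4: controlling $\operatorname{TV}(q_0,\hat q)$.** An interval of length $w$ contains at most $1+w/h$ points of a grid with spacing $h$. Hence $h\sum_j\kappa(v-jh)\le1+h/w$ for all $v$, and (6) implies
$$h\sum_{j=1}^T\tilde\varepsilon_{jh}^2\lesssim A\big((1+h/w)\varepsilon^2+Th\,e^{-3L}\big).\tag{9}$$

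Choose $h=\min\{w,\varepsilon^2/(dL)\}$ and $T=\lceil2L/h\rceil$. Lemma 5 then gives
$$\operatorname{KL}(q_0\|\hat q)\lesssim\varepsilon^2+h\sum_{j=1}^T\tilde\varepsilon_{jh}^2 .$$
In cases (a) and (b), the right side is $O(A\varepsilon^2)$ by (9). In case (c), it is $O_{\eta,\theta}(d^{3/2}e^{\theta L}\varepsilon^2)$ by (8). When $\varepsilon\le1/(dM)$ we have $e^L\le3\varepsilon^{-2}$. Pinsker's inequality now proves all three claims. ∎

### 5.2 Proof of Theorem 2

**Part (a).** Take point masses at $0$ and at $v$, where $\|v\|=\min\{1,\varepsilon/\sqrt{2\eta}\}$. Their normalized scores differ by $e^{-t/2}v$.

Cut each interval $[jw,(j+1)w)$ into three consecutive pieces, of lengths $(1/2-\eta)w$, $(1/2-\eta)w$ and $2\eta w$. Let $s$ be the score of the second target on the middle pieces, and the score of the first target elsewhere.

For the first target, let $G$ consist of the first and last pieces, where the error is zero. For the second, let $G$ consist of the middle and last pieces. Since $e^{-t}$ is decreasing, its squared error is at most $2\eta\|v\|^2\le\varepsilon^2$. Both sets are thick by periodicity.

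The two laws $q_0$ are at total variation distance at least $\|v\|/3$, while $\hat q$ is the same for both. One of them is therefore at distance at least $\|v\|/6$ from $\hat q$.

**Part (b).** We construct data in $\mathbb R^k$ and pad it with zeros, giving the exact score in the remaining coordinates. Rescale space so that the stopping level is $-1$. It then suffices to have second moment at most $6k$.

Put $n=\lceil2^{k/2}\rceil$ and $H=\lceil e^{k\alpha^2/32}\rceil$. Draw $2H$ independent codebooks, each consisting of $n$ independent $\mathcal N(0,I_k)$ points. Each codebook defines a target, namely the uniform law on its points. Let $\hat c(x)$ be the point nearest to $x$ among all $2Hn$ points. All targets share the estimate
$$s_t(x)=\begin{cases}e^{-t}(\hat c(x)-x),&t\le-\alpha,\\-x/(1+e^t),&t>-\alpha.\end{cases}$$
We declare the levels in $(-\alpha,\alpha)$ corrupted. The remaining levels form a thick set because $2\alpha\le w/4$.

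Fix one codebook as the target. Until the last step, expectations also average over all codebooks, so that $X\sim\mathcal N(0,I_k)$.

*Step 1: the information density.* Let $\phi_t$ be the density of $\mathcal N(0,(1+e^t)I_k)$. Let $\Lambda_t(c,x)$ be the density of $\mathcal N(c,e^tI_k)$ at $x$, divided by $\phi_t(x)$. Then
$$\log\Lambda_t(X,Y_t)=I(t)+\frac12\Big(\frac{\|Y_t\|^2}{1+e^t}-\|Z\|^2\Big),\qquad I(t)=\frac k2\log(1+e^{-t}).$$
Both terms in the parentheses are $\chi^2_k$ variables. Also $I'\le-k/8$ on $[-1,1]$. Chi-square tail bounds therefore give
$$\mathbb P\big(\Lambda_{-\alpha}(X,Y_{-\alpha})<2^{k/2}e^{k\alpha/16}\big)+\mathbb P\big(\Lambda_{\alpha}(X,Y_\alpha)>2^{k/2}e^{-k\alpha/16}\big)\lesssim e^{-ck\alpha^2}.\tag{10}$$

*Step 2: levels below the interval.* Every other codeword $c'$ satisfies $\mathbb E[\Lambda_t(c',Y_t)\mid Y_t]=1$, and $\hat c(x)$ maximizes $\Lambda_t(\cdot,x)$. By (10), Markov's inequality and a union bound,
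$$\mathbb P\big(\hat c(Y_{-\alpha})\ne X\big)\lesssim e^{-ck\alpha^2}+Hn\,2^{-k/2}e^{-k\alpha/16}\lesssim e^{-ck\alpha^2}.\tag{11}$$
Voronoi cells are convex, so for fixed codebooks this error probability can only decrease when the noise is reduced. Since $\|g_t(Y_t)\|\le\|Z\|$, for $-1\le t\le-\alpha$ we get
$$\mathbb E\,\varepsilon_t^2\le\mathbb E\|g_t(Y_t)-Z\|^2\le4\,\mathbb E\big[\|Z\|^2\mathbf 1\{\hat c(Y_t)\ne X\}\big]\lesssim ke^{-ck\alpha^2}.$$

*Step 3: levels above the interval.* Let $\bar\mu(x)=x/(1+e^\alpha)$ be the posterior mean for the Gaussian prior. If the target codebook is $c_1,\dots,c_n$, then
$$q_\alpha(x)\big(\mu_\alpha(x)-\bar\mu(x)\big)=\frac{\phi_\alpha(x)}n\sum_{i=1}^n\Lambda_\alpha(c_i,x)\big(c_i-\bar\mu(x)\big).$$
For fixed $x$, the summands are independent and centered, and $\mathbb E[\Lambda_\alpha(c_i,x)\|c_i-\bar\mu(x)\|^2]\le k$.

Split each summand according to whether $\Lambda_\alpha\le\tau:=2^{k/2}e^{-k\alpha/16}$, and center both parts. Bound the first sum through its variance, and the second by the triangle inequality and Cauchy–Schwarz. Writing $D=\|\mu_\alpha(Y_\alpha)-\bar\mu(Y_\alpha)\|$ and using (10), we obtain
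$$\mathbb ED\le\sqrt{\tau k/n}+2\sqrt{k\,\mathbb P(\Lambda_\alpha(X,Y_\alpha)>\tau)}\lesssim\sqrt k\,e^{-ck\alpha^2}.$$
Jensen's inequality gives $\mathbb ED^4\le\mathbb E\|X-\bar\mu(Y_\alpha)\|^4\le3k^2$. Hence
$$\mathbb ED^2\le(\mathbb ED)^{2/3}(\mathbb ED^4)^{1/3}\lesssim ke^{-ck\alpha^2}.$$

To pass to higher levels, fix the codebooks and put $\Psi_t(x)=x+(1+e^t)s_t^\star(x)$. Then $\|\Psi_\alpha(Y_\alpha)\|=(1+e^{-\alpha})D$. For $t\ge\alpha$, realize $Y_t$ by adding independent noise to $Y_\alpha$. We have
$$\mathbb E[s_\alpha^\star(Y_\alpha)|Y_t]=s_t^\star(Y_t),\qquad\mathbb E[Y_\alpha|Y_t]=Y_t+(e^t-e^\alpha)s_t^\star(Y_t).$$
These identities give $\Psi_t(Y_t)=\mathbb E[\Psi_\alpha(Y_\alpha)|Y_t]$. Averaging over codebooks again,
$$\mathbb E\,\varepsilon_t^2=e^t(1+e^t)^{-2}\,\mathbb E\|\Psi_t(Y_t)\|^2\le4e^{-t}\,\mathbb ED^2 .$$

*Step 4: selecting the codebooks.* Steps 2 and 3 show that $\mathbb E\int\varepsilon_t^2dt\lesssim ke^{-ck\alpha^2}$. Consider three quantities attached to a codebook: this integrated error, its decoding error probability at level $-\alpha$, and its second moment. With probability at least $1/2$, each is at most six times its mean. Some realization therefore contains $H$ codebooks with all three properties. For $C_1$ large, each of them satisfies Assumptions 1–3.

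The sets $\{x:\hat c(x)\text{ belongs to codebook }j\}$ are disjoint. By (11), each selected target assigns mass at least $1-\varepsilon/2$ to its own set at the stopping level. The common output law assigns mass at most $1/H\le\varepsilon/2$ to one of these sets. This proves the claim. ∎

## 6 Discussion and future directions

We have shown that the noise levels of a diffusion model carry enough redundancy to correct any local minority of arbitrary errors, and we have located the scale at which this stops being possible.

Several questions remain. The constant $c_{\eta,\theta}$ produced by Algorithm 2 is very small, and we have not tested the decoders numerically. The exact error amplification between the two ranges in Theorem 1(a) and (b) is also unknown. Finally, our decoded scores need not be differentiable, so they do not meet the Jacobian condition of the deterministic sampler in [7]. It would be useful to find a decoder that corrects the score and its Jacobian together.

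## Appendix A. Auxiliary Lemmas

The three facts below are standard. We include their proofs for completeness.

**Lemma 4.** *If more than half of $y_1,\dots,y_m$ lie within distance $b$ of a point $y$, then $\|\operatorname{med}_iy_i-y\|\le3b$.*

*Proof.* A ball of radius $2b$ around any of these points contains a majority. So does the ball of radius $2b$ around the median, by its definition. That ball therefore contains a point within distance $b$ of $y$. ∎

**Lemma 5** (cf. [3]). *Under Assumption 1, for $h\le1$, sampler (1) satisfies*
$$\operatorname{KL}(q_0\|\hat q)\le\tfrac12M^2e^{-Th}+hd(1+Th)+h\sum_{j=1}^T\tilde\varepsilon_{jh}^2 .$$

*Proof.* By convexity of KL we may condition on the decoder's randomness. Let $U_\gamma$ be $\gamma X$ plus a standard Brownian motion. In its own filtration, $U$ has drift $\mathbb E[X|U_\gamma]$, which is a martingale.

Put $\gamma_j=e^{-jh}$. The sequence $\gamma_j\hat Y_j$ follows the same dynamics, with the drift on $[\gamma_j,\gamma_{j-1}]$ frozen at its estimate at $\gamma_j$. Let $v_j=\mathbb E\|X-\mu_{jh}(Y_{jh})\|^2\le d/\gamma_j$. Girsanov's theorem and the orthogonality of martingale increments bound the divergence by
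$$\tfrac12\gamma_TM^2+\tfrac12\sum_{j=1}^T(\gamma_{j-1}-\gamma_j)\big(v_j-v_{j-1}+\tilde\varepsilon_{jh}^2/\gamma_j\big).$$
We have $\gamma_{j-1}-\gamma_j\le2h\gamma_j$. Summation by parts gives $\sum_j\gamma_j(v_j-v_{j-1})\le d(1+Th)$, which completes the proof. ∎

**Lemma 6.** *Under Assumption 3, for $t\ge0$ and $p\ge1$,*
$$\big(\mathbb E\|X-\mu_t(Y_t)\|^p\big)^{1/p}\lesssim e^{t/2}\sqrt{k+p}.$$

*Proof.* Let $c$ and $\hat c$ be the centers of the cover nearest to $X$ and to $Y_t$. Then $\|\hat c-c\|^2\le2\langle Y_t-c,\hat c-c\rangle$. Consequently
$$\|X-\hat c\|\le3\sqrt k+2e^{t/2}\max_{c'\ne c}\frac{|\langle Z,c'-c\rangle|}{\|c'-c\|}.$$
Given $X$, the maximum involves at most $e^k$ standard Gaussians, so its $L^p$ norm is $O(\sqrt{k+p})$. Since $\hat c$ is a function of $Y_t$, Jensen's inequality bounds the $L^p$ norm of $\mu_t(Y_t)-\hat c$ by that of $X-\hat c$. ∎

## Appendix B. Proofs of lemmas in Section 5

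Projection onto the ball of radius $R$ does not increase the distance to $f(u)$. In B.1 and B.2 we may therefore assume $\|y\|\le R$. The error of the final output is always at most $2R$. We call a sampled node *good* if it lies in $G$, and *bad* otherwise.

### B.1 Proof of Lemma 1

**Polynomial approximation.** Schwarz's lemma on $|z|<1/\Omega$ gives $|Q(z)-Q(0)|\le4\Omega|z|$. On $|z|\le4r$ we thus have $|Q|\ge1/4$ and $\|P/Q\|\le5R$. Let $F$ be the Taylor polynomial of $f$ of degree $K-1$. Then $F(0)=f(0)$, and Cauchy's estimates give
$$\|F(u)\|\le10R,\qquad\|f(u)-F(u)\|\le10R\,2^{-K}\qquad(0\le u\le2r).\tag{12}$$

**Errors within each window.** Let $\mathcal G$ be the event that, for every $j$, at least $(1+\eta)m/2$ of the nodes $u_{j,i}$ are good. By Hoeffding's inequality, $\mathbb P(\mathcal G^c)\le Ke^{-\eta^2m/2}\lesssim e^{-4L}$. Define
$$b_j^2=\frac2{\eta m}\sum_{i:\,u_{j,i}\in G}\|y(u_{j,i})-F(u_{j,i})\|^2 .$$
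Fewer than $\eta m/2$ good nodes have $\|y-F\|>b_j$. On $\mathcal G$, more than $m/2$ nodes of window $j$ therefore have $\|y-F\|\le b_j$.

**Contraction.** Write $\|\cdot\|_\infty$ for the supremum norm on $[0,r]$. For a polynomial $\Delta$ of degree less than $K$, Markov's derivative inequality gives $\|\Delta^{(i)}\|_\infty\le(2K^2/r)^i\|\Delta\|_\infty$. If $c$ is small, then $w\le r/(48K^3)$, and Taylor expansion yields
$$\|\Delta(u_{j,i})-\Delta(u_j)\|\le\big(e^{2K^2w/r}-1\big)\|\Delta\|_\infty\le\frac{\|\Delta\|_\infty}{12K}.$$
Apply this to $\Delta_n=F-F_n$. On $\mathcal G$, Lemma 4 gives
$$\|\Delta_{n+1}(u_j)\|\le3b_j+\frac{\|\Delta_n\|_\infty}{4K}.\tag{13}$$

The Chebyshev–Lobatto basis satisfies $\sum_j|\psi_j|\le1+\frac2\pi\log K\le2\sqrt K$ on $[0,r]$; see [17, Theorem 15.2] or [7, Lemma 8]. With $b_*=\max_jb_j$, it follows that
$$\|\Delta_{n+1}\|_\infty\le6\sqrt K\,b_*+\tfrac12\|\Delta_n\|_\infty,\qquad\text{hence}\qquad\|\Delta_n\|_\infty\le12\sqrt K\,b_*+10R\,2^{-n}.$$
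The endpoint $0$ is the node $u_0$. One more application of (13) therefore gives
$$\|F_K(0)-f(0)\|\le3b_0+3b_*/\sqrt K+R\,2^{-K}.$$

**Expectation.** The squared error on $\mathcal G$ is at most a constant times $b_0^2+K^{-1}\sum_jb_j^2+R^24^{-K}$. By (12) and $Q\ge1/4$,
$$\mathbb Eb_j^2=\frac2{\eta w}\int_{G\cap[u_j,u_j+w]}\|y-F\|^2\lesssim\frac1\eta\Big(\frac1w\int_{G\cap[u_j,u_j+w]}Q\|y-f\|^2+R^24^{-K}\Big).$$
This proves (4) with
$$\kappa=\frac1{2w}\Big(\mathbf 1_{[0,w]}+\frac1K\sum_j\mathbf 1_{[u_j,u_j+w]}\Big).\qquad∎$$

### B.2 Proof of Lemma 2

**Polynomial approximation.** Put $\beta=e^{-3/\nu}\le\min\{\nu,1/2\}$. Let $P_n$ and $Q_n$ be the Taylor polynomials of $P$ and $Q$ of degree $n$. Cauchy's estimates on $|z|<L/\Omega$ show that, on $[0,w]$,
$$|Q-Q_n|\le e^L\beta^n\le e^{-2L},\qquad\|P-P_n\|\le Re^{-2L}.$$
Also $Q\le e^{\beta L}\le e^n$ on this interval. In particular, both $Q$ and $|Q_n|$ are at most $B$ there.

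**Separation of the nodes.** Set $u_0=0$. By construction, $|u_i-u_j|\ge\eta|i-j|w/(2m)$ for $0\le i,j\le m$. For each $i$, it follows that
$$\prod_{j\ne i}\frac w{|u_i-u_j|}\le\frac{(2m/\eta)^m}{i!\,(m-i)!}\le B.\tag{14}$$
Every factor is at least $1$, so every subproduct is also at most $B$.

**A run with at most $b$ bad nodes.** Put
$$\rho=\max_{i\ {\rm good}}\|P_n(u_i)-Q_n(u_i)y(u_i)\|,\qquad E_0(u)=\prod_{i\ {\rm bad}}\Big(1-\frac u{u_i}\Big),$$
where $i$ ranges over $1,\dots,m$. By (14), $|E_0|\le B$ on $[0,w]$. The pair
$$\big(E_0P_n/Q(0),\ E_0Q_n/Q(0)\big)$$
is therefore feasible in (2). Its residual vanishes at the bad nodes, so its objective value is at most $2B\rho$. A minimizer exists, because $b+n<m$ makes the sublevel sets compact.

For a minimizer $(N,E)$, consider the polynomial $\Phi=Q_nN-EP_n$. At each good node,
$$\|\Phi\|=\|Q_n(N-Ey)-E(P_n-Q_ny)\|\le4B^2\rho .$$
The degree of $\Phi$ is at most $b+2n$, and there are at least $m-b\ge b+3n$ good nodes. Lagrange interpolation on the good nodes, together with (14), gives $\|\Phi(0)\|\le4mB^3\rho$. Since $\Phi(0)=Q(0)\big(N(0)-f(0)\big)$, we conclude that
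$$\|N(0)-f(0)\|\le8mB^3\rho.\tag{15}$$

**Combining the runs.** The sampling intervals cover $[0,w]$ except for total length $\eta w/2$. The expected number of good nodes is thus at least $(1/2+\eta/2)m$. By Hoeffding's inequality, a run has more than $b$ bad nodes with probability at most $e^{-\eta^2m/8}$. The probability that this happens in at least half of the runs is at most
$$2^Je^{-\eta^2mJ/16}\le2^Je^{-4L}.$$

Outside this event, Lemma 4 and (15) bound the squared error by $Cm^2B^6\sum_{\rm runs}\rho^2$, where $\rho=0$ for a run without good nodes. Each node has density at most $2m/w$ on its interval. Bounding the maximum in $\rho^2$ by a sum gives
$$\mathbb E\rho^2\le\frac{4mB}w\int_{G\cap[0,w]}Q\|y-f\|^2+8R^2e^{-4L}.$$
Thus (4) holds with $\kappa$ uniform on $[0,w]$ and $A\lesssim Jm^3B^7+2^J\lesssim_{\eta,\theta}B^{10}$. The choice of $\nu$ gives $\log B\le\theta L/10+C_\eta$, which completes the proof. ∎

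### B.3 Proof of Lemma 3

Using a regular conditional law, define
$$Q_W(z)=\mathbb E_0[\ell_z\mathbf 1_{\mathcal A}\mid W],\qquad P_W(z)=\mathbb E_0[V\ell_z\mathbf 1_{\mathcal A}\mid W].$$
These functions are holomorphic, and they form an admissible pair whenever $Q_W(0)\ge1/2$. By Markov's inequality and (5),
$$\mathbb P_0\big(Q_W(0)<1/2\big)\le2\,\mathbb P_0(\mathcal A^c)\lesssim e^{-4L}.$$

For real $u$, put $f_W(u)=P_W(u)/Q_W(u)$, with $f_W=0$ if $Q_W(0)=0$. By Bayes' rule, $f_W(u)$ is the conditional mean of $V$ given $W$ and $\mathcal A$ under $\mathbb P_u$. Hence
$$\mathbb E_u[V|W]-f_W(u)=\mathbb E_u\big[(V-f_W(u))\mathbf 1_{\mathcal A^c}\mid W\big].$$
Since $\|f_W\|\le R$, Jensen's inequality and (5) give
$$\mathbb E_u\big\|\mathbb E_u[V|W]-f_W(u)\big\|^2\lesssim R^2e^{-4L}.\tag{16}$$
Moreover, every measurable $\varphi\ge0$ satisfies
$$\mathbb E_0[Q_W(u)\varphi(W)]=\mathbb E_u[\mathbf 1_{\mathcal A}\varphi(W)]\le\mathbb E_u\varphi(W).\tag{17}$$

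On the event $Q_W(0)\ge1/2$, apply (4) conditionally on $W$. On its complement, bound $\|\operatorname{Dec}(y_W)-f_W(0)\|$ by $2R$. Taking expectations and using (17), we get
$$\mathbb E_0\|\operatorname{Dec}(y_W)-f_W(0)\|^2\lesssim A\Big(\int\kappa(u)\,\mathbb E_u\big[\|y_W(u)-f_W(u)\|^2\mathbf 1\{u\in G_W\}\big]du+R^2e^{-4L}\Big).$$
By (16), we may replace $f_W(0)$ and $f_W(u)$ with the corresponding conditional means of $V$. This proves the lemma. ∎
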